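# Sharp Limits on Perturbative Forecasts of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagram expansions forecast the testing loss of stochastic gradient descent (SGD) from moments of the loss's derivatives at initialization. We determine how accurate any long-time forecast built from such moments, up to total order $d$, can be. We treat one-epoch, batch-size-one SGD at a fixed small learning rate, in a fixed dimension of at least two. Our landscapes are analytic, with a large enough analyticity bound, confined iterates, and a strongly convex testing loss.

The least worst-case error is governed by the curvature of individual samples. It is $e^{-\Theta(d)}$ when they are strongly convex and $e^{-\Theta(d^{2/3})}$ when they are convex. When they may be non-convex, it is $d^{-\alpha}$ up to logarithms, for an explicit Kesten exponent $\alpha$. The lower bounds apply to every re-summation of the diagram series. They persist when SGD starts at the minimum and the whole testing loss is known.

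## Introduction

Tenka (n.d.) writes SGD's expected testing loss as a sum over diagrams, each a contraction of statistics measured at initialization. That paper's Theorem 2 shows that, near a non-degenerate minimum, the re-summed contribution of the diagrams with at most $d$ edges has a limit as the training time $T$ grows. Its Remark 3 leaves open how this limit compares with the true loss as $d$ grows.

One could try to improve the series by re-weighting its terms, by Padé or Borel summation, or by a better closure of the moments. We bound all such improvements at once, by asking how far apart two landscapes' long-run losses can be when their statistics agree to order $d$. In the setting of the abstract, **the answer depends on whether individual samples are convex**:

| sample losses | least error at order $d$ | order needed for error $\epsilon$ |
|---|---|---|
| strongly convex | $e^{-\Theta(d)}$ | $\Theta(\log(1/\epsilon))$ |
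| convex | $e^{-\Theta(d^{2/3})}$ | $\Theta(\log^{3/2}(1/\epsilon))$ |
| possibly non-convex | $d^{-\alpha}$, up to logarithms | $\epsilon^{-1/\alpha}$, up to logarithms |

The testing loss is strongly convex in every row. The exponent $\alpha$ is the one that describes heavy tails of linear SGD. Here the iterates are bounded, and $\alpha$ instead measures how much finitely many moments can reveal.

The proof meets three difficulties. *First*, the testing loss cannot be chosen independently of the dynamics, since it is the mean of the sample losses. We use rare samples to copy a convenient observable into the loss. *Second*, contributions from different training sequences might cancel. We build updates whose compositions are complete Bernstein functions, so that all contributions share a sign. *Third*, different samples stretch different regions of weight space, and a union bound over regions would lose the exponent. We control the complexified dynamics one disc at a time.

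## Paradigmatic example

This section explains the three rates heuristically. The proofs do not rely on the heuristic.

### Notation and assumptions, I

A *landscape* $\mathcal D$ is a distribution over losses $l_x:\mathbb R^n\to\mathbb R$, normalized by $l_x(0)=0$. Its testing loss is $l=\mathbb E\,l_x$. SGD starts at $\theta_0=0$ and uses a fresh sample at each step:
$$\theta_t=f_{x_t}(\theta_{t-1}),\qquad f_x(\theta)=\theta-\eta\nabla l_x(\theta).$$
We wish to forecast $\mathcal L_T(\mathcal D)=\mathbb E\,l(\theta_T)$.

Fix $m<\mu<L$ with $\mu>0$. Sample curvatures will lie in $[m,L]$ and have mean at least $\mu$. Put
$$a=1-\eta m,\qquad b=1-\eta L,\qquad q=\frac{L-\mu}{L-m},\qquad \Psi(p)=qa^p+(1-q)b^p .$$
Throughout, **we assume $b>0$ and $\Psi(2)<1$**. Both hold for all small $\eta>0$. When $m<0$, the convex function $\Psi$ has a unique point $\alpha>2$ with
$$\Psi(\alpha)=1 .$$
For instance, $(m,\mu,L,\eta)=(-1,\tfrac6{13},1,\tfrac12)$ gives $\alpha=3$.

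### Runs of soft samples magnify unseen moments

Consider one weight and two updates that fix the origin. The first has probability $q$ and slope $a$ at the origin, and it bends toward slope $b$ farther out. The second multiplies by $b$. Now add rare kicks whose law is known only through $d$ moments.

Those moments determine the averages of polynomials of degree $d$. Such polynomials resolve an analytic feature of width $\delta$ to accuracy about $e^{-d\delta}$. So we ask how narrow a feature the updates *after* a kick can create.

- If $m>0$, every update contracts. Features keep a constant width, and the error is exponential in $d$.
- If $m=0$, a run of $t$ updates of the first kind resembles $u\mapsto u/\sqrt{1+ctu^2}$. It has probability $q^t$ and creates a feature of width $t^{-1/2}$. The product $q^te^{-d/\sqrt t}$ peaks at $t\approx d^{2/3}$.
- If $m<0$, the product of the slopes reaches $d$ with probability about $d^{-\alpha}$. The resulting feature has width $1/d$, which the moments cannot resolve.

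## Minimax theory of forecasts

### Notation and assumptions, II

REGULARITY CONDITIONS. The class $\mathcal C=\mathcal C(n,m,\mu,L,\eta,M)$ consists of the landscapes that obey the following for all $x$ and $\theta$.

- **Curvature:** $mI\preceq\nabla^2l_x(\theta)\preceq LI$ and $\nabla^2l(\theta)\succeq\mu I$.
- **Analyticity:** $l_x$ extends holomorphically to $\Omega=\{z\in\mathbb C^n:|\operatorname{Im}z|<1/M\}$, where its Hessian has operator norm at most $M$.
- **Confinement:** $|f_x(\theta)|\le\max(|\theta|,1)$.

Confinement holds, for example, for weight decay $\mu|\theta|^2/2$ plus a term whose gradient has norm at most $\mu$. On $\mathcal C$ the limit $\mathcal L_\infty=\lim_T\mathcal L_T$ exists, by (2) below. Constants $c,C>0$ depend only on $(n,m,\mu,L,\eta,M)$ and may change between lines.

**Definition 1.** The **order-$d$ statistics** of a landscape are the tensors
$$\mathbb E\big[\nabla^{k_1}l_x(0)\otimes\cdots\otimes\nabla^{k_j}l_x(0)\big],\qquad k_i\ge1,\quad k_1+\cdots+k_j\le d .$$
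An **order-$d$ forecast** is any function $\Phi$ of these tensors. It may depend on $T$ and on the parameters of $\mathcal C$. The **minimax error** is
$$R_d(T)=\inf_\Phi\ \sup_{\mathcal D\in\mathcal C}|\Phi-\mathcal L_T(\mathcal D)|.\qquad\diamond$$

The best forecast is the midpoint of the range of losses consistent with the statistics. So $R_d(T)$ is half the supremum of $|\mathcal L_T(\mathcal D)-\mathcal L_T(\mathcal D')|$ over pairs in $\mathcal C$ with equal order-$d$ statistics.

### Main result

**Theorem 1 (Lower bounds).** *Let $n\ge2$ and $M\ge M_0(m,\mu,L,\eta)$. For every large $d$, there are two finitely supported landscapes $\mathcal D,\mathcal D'\in\mathcal C$ with equal order-$d$ statistics such that*
$$|\mathcal L_T(\mathcal D)-\mathcal L_T(\mathcal D')|\ \ge\ \epsilon_d:=\begin{cases}e^{-Cd}&m>0,\\ e^{-Cd^{2/3}}&m=0,\\ c\,d^{-\alpha}(\log d)^{-6}&m<0,\end{cases}$$
*whenever $C\log(1/\epsilon_d)\le T\le\infty$. Hence $R_d(T)\ge\epsilon_d/2$ for these $T$.*

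*The two landscapes have the same testing loss, which is minimized at $\theta_0$. They also share the law of the field $\theta\mapsto\nabla^2l_x(\theta)$, and the expectation of every product of at most $d$ derivatives of $l_x$ taken at arbitrary points.*

**Theorem 2 (Upper bounds).** *For every $n\ge1$, $M>0$, $d\ge2$ and $T\le\infty$,*
$$R_d(T)\ \le\ \begin{cases}Ce^{-cd}&m>0,\\ Ce^{-cd^{2/3}}&m=0,\\ C\,d^{-\alpha}(\log d)^{5+\alpha/2}&m<0.\end{cases}$$

**Remark 1.** The learning rate is fixed, and the constants are not uniform as $\eta\to0$. The pair in Theorem 1 depends on $d$. The forecast in Theorem 2 uses the tensors of Definition 1. We do not claim that it is efficient to compute, or that the scalar values of diagrams suffice to compute it. $\diamond$

## Consequences of the theory

This section assumes the hypotheses of Theorem 1, including its range of $T$.

### Re-summation has a speed limit

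A diagram with at most $d$ edges contains at most $2d$ derivatives. Its cumulants are therefore polynomials in the order-$2d$ statistics. Re-summation inserts only powers of $I-\eta\nabla^2l(0)$, which those statistics also determine. We conclude:

**Corollary 1.** *Every function of the un-resummed and re-summed values of diagrams with at most $d$ edges has worst-case error at least $\epsilon_{2d}/2$ on $\mathcal C$. This remains true on landscapes initialized exactly at a non-degenerate minimum.*

In particular, Tenka's Theorem 2 cannot be strengthened to geometric convergence to the true loss, uniformly over $\mathcal C$, unless $m>0$. When $m<0$, no summation method converges uniformly at a super-polynomial rate.

### Global knowledge of low moments does not help

**Corollary 2.** *Suppose a model of SGD is determined by the function $l$ and the correlation functions of at most $d$ sample gradients, known throughout weight space. On some landscape in $\mathcal C$, its prediction of $\mathcal L_T$ errs by at least $\epsilon_d/2$.*

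Indeed, such a model treats the two landscapes of Theorem 1 identically. This covers SDE models built from the gradient covariance, and their refinements by finitely many higher moments.

### Small learning rates raise the exponent

Let $m<0$. As $\eta\to0$, the function $s\mapsto\Psi(s/\eta)$ converges to $qe^{-sm}+(1-q)e^{-sL}$. So $\eta\alpha$ tends to the positive point where this limit equals $1$. For $m=-L$,
$$\alpha\sim\frac1{\eta L}\log\frac{L+\mu}{L-\mu}.$$
The exponent is finite at every admissible $\eta$ and diverges as $\eta\to0$. This is why the barrier is compatible with asymptotic expansions to every fixed order in $\eta$.

## Discussion

### Related work

The diagrams and the question come from Tenka (n.d.). Li, Tai, and E (2017) approximate SGD by stochastic modified equations over finite times. Feng et al. (2019) obtain a time-uniform $O(\eta^2)$ approximation for strongly convex samples. Li and Wang (2022) and Bréhier, Dambrine, and En-Nebbazi (2024) give further time-uniform bounds. Dieuleveut, Durmus, and Bach (2020) expand the stationary bias in $\eta$, and Schmid and Murray (2026) study a Gaussian moment closure. These works analyze particular approximations of fixed order. We know of no earlier minimax rate, as the order grows, over all approximations.

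The equation $\Psi(\alpha)=1$ is that of Kesten (1973) and Goldie (1991). Gürbüzbalaban, Şimşekli, and Zhu (2021) and Hodgkinson and Mahoney (2021) use such equations to explain heavy tails in SGD. Fu (2026) proves smooth parameter dependence of stationary moments under a condition of the same form. Cipriano and Jurga (2019) rapidly approximate stationary averages of known complex-contracting maps, a setting akin to our case $m>0$.

We borrow several standard techniques. Lower bounds by moment matching and polynomial approximation appear in Lepski, Nemirovski, and Spokoiny (1999) and Wu and Yang (2016). Our telescoping comparison is the weak-error argument of Talay and Tubaro (1990). Our change of measure is the Cramér–Lundberg tilt.

### Conclusion

On the classes studied here, local statistics determine SGD's long-run loss to any desired accuracy. The order required is set by rare runs of samples with little or negative curvature. These runs amplify the moments that a truncation omits, and strong convexity of the testing loss does not prevent them.

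## References

Bréhier, C.-E.; Dambrine, M.; and En-Nebbazi, N. 2024. Error Analysis for Stochastic Gradient Optimization Schemes Using Modified Equations. arXiv:2411.05538.

Cipriano, I.; and Jurga, N. 2019. Approximating Integrals with Respect to Stationary Probability Measures of Iterated Function Systems. arXiv:1907.03872.

DeVore, R.; and Lorentz, G. 1993. *Constructive Approximation*. Springer.

Dieuleveut, A.; Durmus, A.; and Bach, F. 2020. Bridging the Gap between Constant Step Size Stochastic Gradient Descent and Markov Chains. *Annals of Statistics*.

Feng, Y.; Gao, T.; Li, L.; Liu, J.-G.; and Lu, Y. 2019. Uniform-in-Time Weak Error Analysis for Stochastic Gradient Descent Algorithms via Diffusion Approximation. arXiv:1902.00635.

Fu, J. 2026. Linear Response for Contracting on Average Iterated Function Systems. arXiv:2604.13111.

Goldie, C. 1991. Implicit Renewal Theory and Tails of Solutions of Random Equations. *Annals of Applied Probability*.

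Gürbüzbalaban, M.; Şimşekli, U.; and Zhu, L. 2021. The Heavy-Tail Phenomenon in SGD. *ICML*.

Hodgkinson, L.; and Mahoney, M. 2021. Multiplicative Noise and Heavy Tails in Stochastic Optimization. *ICML*.

Kesten, H. 1973. Random Difference Equations and Renewal Theory for Products of Random Matrices. *Acta Mathematica*.

Lepski, O.; Nemirovski, A.; and Spokoiny, V. 1999. On Estimation of the $L_r$ Norm of a Regression Function. *Probability Theory and Related Fields*.

Li, L.; and Wang, Y. 2022. On Uniform-in-Time Diffusion Approximation for Stochastic Gradient Descent. arXiv:2207.04922.

Li, Q.; Tai, C.; and E, W. 2017. Stochastic Modified Equations and Adaptive Stochastic Gradient Algorithms. *ICML*.

Rivlin, T. 1990. *Chebyshev Polynomials*, 2nd ed. Wiley.

Schilling, R.; Song, R.; and Vondraček, Z. 2012. *Bernstein Functions*, 2nd ed. De Gruyter.

Schmid, C.; and Murray, J. 2026. Stochastic Learning Flow: Moment Equations for Stochastic Gradient Descent at Finite Step Size. arXiv:2611.00473.

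Talay, D.; and Tubaro, L. 1990. Expansion of the Global Error for Numerical Schemes Solving Stochastic Differential Equations. *Stochastic Analysis and Applications*.

Tenka, S. C. n.d. A Perturbative Analysis of Stochastic Gradient Descent. Manuscript, MIT CSAIL.

Wu, Y.; and Yang, P. 2016. Minimax Rates of Entropy Estimation on Large Alphabets via Best Polynomial Approximation. *IEEE Transactions on Information Theory*.

## Organization of the appendices

We first collect classical tools and a contraction estimate. We then prove Theorem 1, prove Theorem 2, and pose two questions.

## Mathematics of the theory

### Assumptions and definitions

Let $Q=[-1,1]^n$, and let $\|\cdot\|$ be the supremum norm on $Q$. Write $E_k(V)$ for the uniform distance from $V$ to the polynomials of total degree at most $k$, on $Q$ or on $[-1,1]$ as appropriate. Put
$$(PV)(\theta)=\mathbb E\,V(f_x(\theta)),\qquad F_t=f_{x_t}\circ\cdots\circ f_{x_1},$$
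so that $\mathcal L_T=P^Tl(0)$.

Confinement gives $|\nabla l_x(0)|\le1/\eta$. Hence $|\nabla l_x(z)|\le C(1+|z|)$ and $|l_x(z)|\le C(1+|z|)^2$ on $\Omega$. In particular, $l$ is holomorphic there, and expectations commute with derivatives.

We use these classical facts (DeVore and Lorentz 1993; Rivlin 1990).

- **(A1)** A polynomial $p$ of degree at most $k$ obeys $\max_{[0,1]}|p'|\le2k^2\max_{[0,1]}|p|$ and $|p(z)|\le(1+2|z|)^k\max_{[-1,1]}|p|$ for $z\in\mathbb C$.
- **(A2)** Interpolation at the $d\ge2$ zeros of the Chebyshev polynomial $\mathrm{Ch}_d$ has norm at most $C\log d$ on $C[-1,1]$.
- **(A3)** If $V$ is holomorphic and bounded by $B$ within distance $\delta$ of $[-1,1]$, then $E_k(V)\le2B\delta^{-1}(1+\delta)^{-k}$.
- **(A4)** If $k\ge K$, then $E_k(V)$ is at most a $K$-dependent constant times the supremum of $V$'s absolute $K$th differences in $[-1,1]$ with step at most $1/k$.
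- **(A5)** The de la Vallée Poussin operator $\Pi_k$ on $C[-1,1]$ has norm at most $3$, produces polynomials of degree below $2k$, and fixes those of degree at most $k$.

### SGD forgets its initialization

**Lemma 1.** *Let $H$ be a random symmetric matrix with $mI\preceq H\preceq LI$ and $\mathbb EH\succeq\mu I$. For $y\in\mathbb R^n$ and $p\ge2$,*
$$\mathbb E|(I-\eta H)y|^p\le\Psi(p)|y|^p.$$

*Proof.* Take $|y|=1$ and put $h=\langle y,Hy\rangle$. Apply Jensen's inequality to the spectral measure of $y$, then bound the convex function $s\mapsto(1-\eta s)^p$ by its chord on $[m,L]$:
$$|(I-\eta H)y|^p\le\langle y,(I-\eta H)^py\rangle\le\frac{(L-h)a^p+(h-m)b^p}{L-m}.$$
The right side is affine and decreasing in $h$, and $\mathbb Eh\ge\mu$. $\square$

Put $\lambda=\Psi(2)^{1/2}<1$. Applying the lemma to the Hessian averaged along a segment gives $\mathbb E|F_t(\theta)-F_t(\theta')|\le\lambda^t|\theta-\theta'|$. Trajectories from $Q$ stay in the ball of radius $\sqrt n$, where $l$ is $C$-Lipschitz. Thus
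$$\|P^tl-P^tl(0)\|\le C\lambda^t.\tag{1}$$
Since $f_x(0)\in Q$, this bounds $|\mathcal L_{t+1}-\mathcal L_t|$. So $\mathcal L_\infty$ exists, and
$$|\mathcal L_T-\mathcal L_{T'}|\le C\lambda^T\qquad(T\le T'\le\infty).\tag{2}$$

### Proof of Theorem 1

#### Four kinds of sample

Put $\rho=1-b$ and $\chi_0=(L-\mu)/2$. Choose $\omega\ge1$ with $(a^2-b^2)/\sqrt\omega\le1-b^2$, and define
$$W(z)=b^2+\frac{a^2-b^2}{\sqrt{1+\omega z}},\qquad g(z)=zW(z),\qquad \phi(u)=u\sqrt{W(u^2)} .$$
Thus $\phi(u)^2=g(u^2)$. Write $\theta=(u,v,w)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$.

For $\beta\in[0,1]$, $\chi\in\{0,\chi_0\}$ and a law $\nu$ on $[0,\rho^2]$, let $\mathcal D(\beta,\nu,\chi)$ be the following mixture.

| kind | probability | loss $l_x(\theta)$ |
|---|---|---|
| soft | $(1-\beta)q$ | $\eta^{-1}\int_0^u(s-\phi(s))\,ds+\frac L2(v^2+\lVert w\rVert_2^2)$ |
| stiff | $(1-\beta)(1-q)$ | $\frac L2\lVert\theta\rVert_2^2$ |
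| kick | $\beta/2$ | $\frac L2\lVert\theta\rVert_2^2-\xi u/\eta$ |
| probe | $\beta/2$ | $\frac{L+\mu}4\lVert\theta\rVert_2^2\pm\chi uv$ |

Here $\xi=\pm\sqrt Z$ with $Z\sim\nu$, and all signs are independent and fair. A soft update sends $(u,v,w)$ to $(\phi(u),bv,bw)$. A kick sends it to $(bu+\xi,bv,bw)$.

**Lemma 2.** *For $M\ge M_0(m,\mu,L,\eta)$, all these landscapes lie in $\mathcal C$. Their testing loss $l_\beta$ is affine in $\beta$, independent of $\nu$ and $\chi$, and minimized at $0$.*

*Proof.* With $W=W(u^2)$, differentiation gives
$$\phi'(u)=\frac{b^2+\frac12(W-b^2)\left(1+\frac1{1+\omega u^2}\right)}{\sqrt W}.$$
For real $u$, the numerator lies between $(b^2+W)/2\ge b\sqrt W$ and $W$. So $b\le\phi'\le a$, and soft samples have curvature in $[m,L]$. Since $qm+(1-q)L=\mu$, the soft–stiff mixture has mean curvature at least $\mu$. Kicks and probes have curvature in $[\mu,L]$.

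If $|\operatorname{Im}u|\le1/(2\sqrt\omega)$, then $\operatorname{Re}(1+\omega u^2)\ge3/4$. Hence $W$ is bounded and $\operatorname{Re}W\ge b^2$. So $\phi'$ is holomorphic and bounded on this strip, which gives analyticity for large $M$.

A soft update is confined because
$$|f_x(\theta)|^2=b^2|\theta|^2+\frac{(a^2-b^2)u^2}{\sqrt{1+\omega u^2}}\le b^2|\theta|^2+(1-b^2)|\theta|\le\max(|\theta|,1)^2 .$$
A kick obeys $|f_x(\theta)|\le b|\theta|+1-b$. The other two updates are linear contractions. Finally, the terms with fair signs have mean zero, and $\nabla l_\beta(0)=0$. $\square$

#### Two kick laws with matching moments

For $d\ge2$, let $I_dh$ be the polynomial of degree below $d$ that interpolates $h$ at the zeros of $\mathrm{Ch}_d(1-2z/\rho^2)$. Define
$$\Lambda_d(h)=(I_dh)(0)-h(0).$$
This is a nonzero signed measure on $d+1$ points of $[0,\rho^2]$, and it annihilates polynomials of degree below $d$. By (A2),
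$$\Lambda_d=w_d\,(\nu_+-\nu_-),\qquad 0<w_d\le C\log d,$$
where $\nu_\pm$ are probability laws with the same first $d-1$ moments.

Compare $\mathcal D(\beta,\nu_+,\chi)$ with $\mathcal D(\beta,\nu_-,\chi)$. They differ only in their kicks, all of which have Hessian $LI$. A product of at most $d$ derivatives of a kick loss, at any points, is a polynomial of degree at most $d$ in $\xi$. The two laws of $\xi$ agree through moment $2d-1$. With Lemma 2, this gives every agreement asserted in Theorem 1. It remains to separate the losses.

Let $\mathcal B$ be the set of functions
$$h(z)=h_1z+\int_{(0,\infty)}\frac z{z+r}\,\sigma(dr),\qquad h_1\ge0,\quad\sigma\ge0,\quad\int\frac{\sigma(dr)}{1+r}<\infty .$$
These are the complete Bernstein functions that vanish at $0$. The set $\mathcal B$ is closed under composition (Schilling, Song, and Vondraček 2012, Chapters 6–7). It contains $z\mapsto b^2z$. It also contains $g$, with $h_1=b^2$ and
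$$\sigma(dr)=\frac{a^2-b^2}{\pi\sqrt{\omega r-1}}\,\mathbf 1_{r>1/\omega}\,dr .\tag{3}$$

**Lemma 3.** *For $h\in\mathcal B$ and $y,z>0$,*
$$e^{2d\sqrt y/\rho}\,\Lambda_d(h)\ \ge\ \sigma((0,y])\ \ge\ h(z)-\frac{2z}y\,h(y).$$
*In particular, $\Lambda_d(h)\ge0$.*

*Proof.* Let $k_r(z)=z/(z+r)$. The polynomial $(z+r)(k_r-I_dk_r)$ has degree at most $d$ and vanishes at the $d$ nodes. It is therefore a multiple of $\mathrm{Ch}_d(1-2z/\rho^2)$. Evaluating at $z=-r$ and at $z=0$ yields
$$\Lambda_d(k_r)=\frac1{\mathrm{Ch}_d(1+2r/\rho^2)}\ge e^{-2d\sqrt r/\rho}.$$
The inequality follows from $\mathrm{Ch}_d(\cosh\gamma)=\cosh d\gamma$, where $\gamma/2\le\sinh(\gamma/2)=\sqrt r/\rho$. Since $\Lambda_d$ annihilates $h_1z$, integration against $\sigma$ proves the first claim.

For the second, use $k_r(z)\le1$ when $r\le y$. When $r>y$, use $k_r(z)\le z/r\le(2z/y)k_r(y)$. The linear term also obeys $h_1z\le(2z/y)h_1y$. $\square$

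#### One kick and one probe

Draw independent maps, each equal to $g$ with probability $q$ and to $z\mapsto b^2z$ otherwise. Let $G_s\in\mathcal B$ be the composition of the first $s$ maps. It describes the effect of $s$ soft or stiff updates on $u^2$. Put
$$\Gamma_T=\max_{\beta,\chi}\big|\mathcal L_T(\mathcal D(\beta,\nu_+,\chi))-\mathcal L_T(\mathcal D(\beta,\nu_-,\chi))\big| .$$

**Lemma 4.** *For $T\ge2$,*
$$\Gamma_T\ge\frac c{T^4\log d}\sum_{s=0}^{T-2}\mathbb E\,\Lambda_d(G_s).$$

*Proof.* Abbreviate $\mathcal L_T(\mathcal D(\beta,\nu_\pm,\chi))$ by $\mathcal L^\pm_\chi$, and put
$$\Delta(\beta)=(\mathcal L^+_{\chi_0}-\mathcal L^-_{\chi_0})-(\mathcal L^+_0-\mathcal L^-_0).$$
This is a polynomial in $\beta$ of degree at most $T+1$, bounded by $2\Gamma_T$ on $[0,1]$. Two uses of (A1) give $|\Delta''(0)|\le8(T+1)^4\Gamma_T$.

Expand $\Delta$ according to the positions of kicks and probes among the $T$ samples. Sequences without a kick do not depend on $\nu$, and sequences without a probe do not depend on $\chi$. Both types cancel. The coefficient of $\beta^2$ therefore comes from sequences with exactly one kick and one probe, evaluated in the testing loss $l_{\beta=0}$.

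If the probe comes first, it acts on $\theta=0$, and the sequence again cancels. So suppose that the kick is at step $i$ and the probe is at step $j>i$. Just before the probe, $v=0$ and $u^2=G_{j-i-1}(Z)$. The probe's effect on $u$ is then independent of $\chi$, and it sets $v=\mp\eta\chi u$. Each later step multiplies $v$ by $b$, and $u$ evolves without reference to $v$.

The loss $l_{\beta=0}$ is a function of $u$ plus $L(v^2+|w|^2)/2$. Hence
$$\frac{\Delta''(0)}2=\frac{L\eta^2\chi_0^2}{8w_d}\sum_{1\le i<j\le T}b^{2(T-j)}\,\mathbb E\,\Lambda_d(G_{j-i-1}).$$
Every term is nonnegative by Lemma 3. Keep the terms with $j=T$. $\square$

#### The three rates

**Lemma 5.** *For large $d$, we have $\sum_{s\le S}\mathbb E\,\Lambda_d(G_s)\ge\Sigma_d$, where*
$$(S,\Sigma_d)=\begin{cases}(1,\ e^{-Cd})&m>0,\\ (\lceil d^{2/3}\rceil,\ e^{-Cd^{2/3}})&m=0,\\ (\lceil C\log d\rceil,\ c\,d^{-\alpha}/\log d)&m<0.\end{cases}$$

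*Proof.* **Case $m>0$.** With probability $q$, we have $G_1=g$. Apply the first inequality of Lemma 3 with $y=2/\omega$, using (3).

For the other cases, put $A_s=G_s'(0)$ and $z_*=1/(\omega S)$. We claim that for $s\le S$,
$$A_jz\le z_*\ \text{ for all }j<s\quad\Longrightarrow\quad G_s(z)\ge A_sz/2.\tag{4}$$
Indeed, $a^2z(1-\omega z/2)\le g(z)\le a^2z$. So $G_j(z)\le A_jz\le z_*$, and each step is at least $1-1/(2S)$ times its linearization. The product of these factors is at least $1/2$. We also note that each $G_s$ is increasing and maps $[0,1]$ into itself.

**Case $m=0$.** Here $a=1$. Since $W$ is convex, $g(z)\le z(1-c_1z)$ on $[0,1]$, where $c_1=1-W(1)>0$. Thus $1/g(z)\ge1/z+c_1$ on $(0,1]$.

With probability $q^S$, all $S$ maps equal $g$. On this event, $G_S(1)\le1/(c_1S)$, and (4) gives $G_S(z_*)\ge z_*/2$. Take $y=8/(c_1S)$, which is at most $1$ for large $d$. Then $2G_S(y)/y\le1/4$, so Lemma 3 with $z=z_*$ gives
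$$\mathbb E\,\Lambda_d(G_S)\ge q^Se^{-Cd/\sqrt S}\,z_*/4\ge e^{-Cd^{2/3}}.$$

**Case $m<0$.** Take $y=d^{-2}$ and $z=z_*y/8$. Let $\tau$ be the first $s$ with $A_s\ge8d^2$. If $\tau\le S$, then (4) gives $G_\tau(z)\ge z_*/2$, while $G_\tau(y)\le1$. Lemma 3 then gives
$$\Lambda_d(G_\tau)\ge e^{-2/\rho}z_*/4\ge c/S .$$

Let $\tilde{\mathbb P}$ draw the two maps with probabilities $qa^\alpha$ and $(1-q)b^\alpha$, which sum to $1$. Its likelihood ratio against $\mathbb P$ after $s$ steps is $A_s^{\alpha/2}$. Under $\tilde{\mathbb P}$, the random walk $\log A_s$ has drift $2\Psi'(\alpha)>0$.

By the law of large numbers, $\tilde{\mathbb P}(\tau\le S)\ge1/2$ for large $d$, once the constant in $S$ is large enough. Since $A_\tau\le8a^2d^2$,
$$\mathbb P(\tau\le S)=\tilde{\mathbb E}\big[A_\tau^{-\alpha/2};\,\tau\le S\big]\ge c\,d^{-\alpha}.$$
Finally, nonnegativity gives $\sum_{s\le S}\Lambda_d(G_s)\ge\Lambda_d(G_\tau)\mathbf 1_{\tau\le S}$. Take expectations. $\square$

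*Proof of Theorem 1.* Put $T_*=\lceil C_1\log(1/\Sigma_d)\rceil$. For $C_1$ large enough, $T_*\ge S+2$, so Lemmas 4 and 5 give
$$\Gamma_{T_*}\ge\frac{c\,\Sigma_d}{T_*^4\log d}.$$
Enlarging $C_1$ also ensures that, for large $d$, the bound $C\lambda^{T_*}$ in (2) is at most a quarter of this right side.

Choose $\beta$ and $\chi$ attaining $\Gamma_{T_*}$. By (2), the same pair of landscapes has a gap of at least $\Gamma_{T_*}/2$ for every $T_*\le T\le\infty$. Substituting the three values of $\Sigma_d$ gives $\epsilon_d$. $\square$

### Proof of Theorem 2

#### From moments to polynomial approximation

**Lemma 6.** *There is $c_0>0$ such that any $\mathcal D,\mathcal D'\in\mathcal C$ with equal order-$d$ statistics obey, with $k=\lfloor c_0d\rfloor$ and for all $T\le\infty$,*
$$|\mathcal L_T(\mathcal D)-\mathcal L_T(\mathcal D')|\le Ce^{-cd}+2\sum_{t\ge0}E_k(P^tl).$$

*Proof.* Primes refer to $\mathcal D'$. Let $U\subset\mathbb C$ be the open $1/M$-neighborhood of $[0,1]$. The Riemann mapping theorem and Schwarz's lemma give a constant $\vartheta<1$ with the following property. A holomorphic function on $U$, bounded by $B$ and vanishing to order $j$ at $0$, has modulus at most $B\vartheta^j$ at $1$.

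Fix a real $\theta$ with $|\theta|\le1$, and a polynomial $p$ of degree at most $k\le d$. The function
$$\zeta\mapsto(P-P')p(\zeta\theta)$$
is holomorphic on $U$. The points $f_x(\zeta\theta)$ are uniformly bounded. So (A1), applied in each variable, bounds this function by $2K_0^k\|p\|$ for a constant $K_0\ge1$.

Its $j$th Taylor coefficient involves only products of at most $k$ gradient components, differentiated at most $j$ further times in total. These are statistics of order at most $k+j$. The coefficient therefore vanishes for $j\le d-k$. Choosing $c_0\in(0,1)$ with $K_0^{c_0}\vartheta^{1-c_0}<1$, we obtain
$$|(P-P')p(\theta)|\le2K_0^k\vartheta^{d-k}\|p\|\le2e^{-cd}\|p\|.$$
The same argument gives $|l(\theta)-l'(\theta)|\le C\vartheta^d$.

Now let $p$ be a best approximation to $P^tl-P^tl(0)$. By (1), $\|p\|\le C\lambda^t$. Both kernels preserve the unit ball and fix constants. So on that ball,
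$$|(P-P')P^tl|\le2E_k(P^tl)+Ce^{-cd}\lambda^t .$$
For finite $T$, insert these bounds into the identity
$$P^Tl-P'^Tl'=P'^T(l-l')+\sum_{t<T}P'^{\,T-1-t}(P-P')P^tl$$
and evaluate at $0$. The case $T=\infty$ follows by taking limits. $\square$

#### The complexified dynamics

**Lemma 7.** *For $k\ge1$ and $t\ge0$, with $N=t+1$,*
$$E_k(P^tl)\le\begin{cases}CN^2e^{-ck}&m>0,\\ CN^3e^{-ck/\sqrt N}&m=0,\\ CN^{4+\alpha/2}k^{-\alpha}&m<0.\end{cases}$$

*Proof.* **Reduction to chords.** By (A5), $|V-\Pi_jV|\le4E_j(V)$ in one variable. Apply $\Pi_j$ in each coordinate and telescope. This bounds $E_{2nj}(V)$ on $Q$ by $C$ times the supremum of $E_j$ over restrictions of $V$ to axis-parallel chords of $Q$.

It therefore suffices to prove the bounds on such chords. We may also take $k$ large, since $\|P^tl\|\le C$.

**One complex step.** Put $r_0=\min(1,1/(2M))$. For $z=\theta+iy$ with $|y|\le r_0$,
$$\big|\operatorname{Im}f_x(z)-(I-\eta\nabla^2l_x(\theta))y\big|\le C_0|y|^3,\qquad |f_x(z)|\le\max(|z|,1)+C.\tag{5}$$
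To see the first bound, write
$$\operatorname{Im}\nabla l_x(z)=\int_0^1\operatorname{Re}\nabla^2l_x(\theta+isy)\,y\,ds.$$
The real part of the Hessian is even in $s$, so Cauchy's estimates put it within $C|y|^2$ of $\nabla^2l_x(\theta)$. The second bound follows from confinement and the Hessian bound.

Consequently, if $|z|\le\sqrt n+1$ and $F_0(z),\dots,F_t(z)$ all have imaginary parts of norm at most $r_0$, then
$$|l(F_t(z))|\le CN^2.\tag{6}$$

**Case $m\ge0$.** By (5), one step multiplies $|y|$ by at most $a+C_0|y|^2$.

- If $m>0$, choose a constant $\delta\le r_0$ with $a+C_0\delta^2\le1$.
- If $m=0$, choose $\delta=c/\sqrt N$ with $2\delta\le r_0$ and $(1+4C_0\delta^2)^N\le2$.

In either case, a trajectory that starts within $\delta$ of a chord keeps its imaginary part at most $r_0$ for $t$ steps. By (6), $P^tl$ is holomorphic and bounded by $CN^2$ on that complex neighborhood of the chord. Apply (A3).

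**Case $m<0$.** Fix $\theta\in Q$, a coordinate vector $\mathbf e$, and $r=r_0/\sqrt N$. For $0<2\delta\le r$ and $0\le s\le t$, define
$$y_s(\zeta)=\operatorname{Im}F_s(\theta+\zeta\mathbf e),\qquad D_s=\{\zeta\in\mathbb C:|\zeta|\le\delta(2-s/N)\}.$$
Let $\mathcal G_s$ be the event that $|y_j|\le r$ on $D_j$ for all $j\le s$. These events are defined recursively: $\mathcal G_0$ is certain, and on $\mathcal G_s$ the next iterate is holomorphic near $D_s$.

Fix $\zeta\in D_s$ and condition on the first $s$ samples. Lemma 1 with $p=\alpha$, (5), and Minkowski's inequality give
$$\mathbb E\big[|y_{s+1}(\zeta)|^\alpha;\mathcal G_s\big]\le(1+C_0r^2)^\alpha\,\mathbb E\big[|y_s(\zeta)|^\alpha;\mathcal G_s\big].$$
The events and the discs both decrease with $s$, so we may iterate. The left side is thus at most $(1+C_0r^2)^{\alpha N}(2\delta)^\alpha\le C\delta^\alpha$.

On $\mathcal G_s$, the function $y_{s+1}$ is harmonic, so $|y_{s+1}|^\alpha$ is subharmonic. The Poisson kernel bounds its maximum on $D_{s+1}$ by $4N$ times its mean on $\partial D_s$. Hence
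$$\mathbb P(\mathcal G_s\setminus\mathcal G_{s+1})\le CN(\delta/r)^\alpha.$$
Write $\mathcal G(\delta)=\mathcal G_t$, and declare $\mathcal G(\delta)$ empty when $2\delta>r$. Summing over $s$, and enlarging $C$ to cover the empty case, we get
$$\mathbb P(\mathcal G(\delta)\text{ fails})\le CN^{2+\alpha/2}\delta^\alpha\qquad\text{for all }\delta>0.\tag{7}$$

Fix an integer $K>\alpha$ and a step $h>0$ with $\theta+Kh\mathbf e\in Q$. Let $X$ be the $K$th forward difference, at $0$ and with step $h$, of $\zeta\mapsto l(F_t(\theta+\zeta\mathbf e))$. Confinement gives $|X|\le C$.

Put $\delta_i=2^{i+1}Kh$ for $i\ge0$. On $\mathcal G(\delta_i)$, this function is holomorphic on $|\zeta|\le\delta_i$ and obeys (6). Cauchy's estimates then give $|X|\le CN^22^{-iK}$.

Let $i_*$ be the first index at which $\mathcal G(\delta_i)$ fails. It is finite, and $|X|\le CN^22^{-i_*K}$. By (7),
$$\mathbb E|X|\le CN^{4+\alpha/2}\sum_{i\ge0}2^{-iK}(2^ih)^\alpha\le CN^{4+\alpha/2}h^\alpha .$$
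The corresponding difference of $P^tl$ is $\mathbb EX$. Apply (A4). $\square$

*Proof of Theorem 2.* By (1), $E_k(P^tl)\le C\lambda^t$. In the sum of Lemma 6, use Lemma 7 for $t<S$ and this bound for $t\ge S$. In the three cases, take respectively
$$S=k,\qquad S=\lceil k^{2/3}\rceil,\qquad S=\lceil C\log k\rceil .$$
For large $k$, the sum is then at most $Ce^{-ck}$, $Ce^{-ck^{2/3}}$, or $Ck^{-\alpha}(\log k)^{5+\alpha/2}$. Since $k=\lfloor c_0d\rfloor$, the theorem follows for large $d$. The remaining values of $d$ are absorbed into $C$, because $|\mathcal L_T|\le C$. $\square$

### Future topics

**Question 1.** *Do the rates of Theorem 2 hold with constants independent of the dimension? Can they be attained from the scalar values of diagrams alone?*

**Question 2.** *What replaces $\alpha$ when a fixed training set is reused over many epochs, so that a run of soft samples can recur?*
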